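# Quantized invasion speeds in the controlled Fisher-Stefan system

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which growth laws a boundary control can impose on the front $L(t)$ of the one-dimensional Fisher-Stefan system, when neither the control nor the density is constrained in sign or size. We prove that if a solution exists for all times and $L(t)\ge t^\alpha$ for some $\alpha>1/2$ and all large $t$, then $L(t)-c_nt$ converges for one term $c_n$ of a fixed sequence $c_0>c_1>\cdots\to0$. Here $c_0$ is the classical spreading speed, and the other terms are the speeds of sign-changing semi-waves. Conversely, starting from a state of rest, smooth controls produce each speed $c_n$ and each law $\kappa t^\alpha$ with $\alpha\le1/2$. This determines all attainable power laws. In particular, the control can select the asymptotic invasion speed from a discrete list, but cannot vary it continuously.

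## 1 Introduction and main results

With a flux control $u$ at the fixed end and a Stefan coefficient $\mu>0$, the **Fisher-Stefan** system reads

$$
\begin{cases}
\varrho_t-\varrho_{xx}=\varrho(1-\varrho), & 0<x<L(t),\ t>0,\\
\varrho_x(0,t)=u(t), & t>0,\\
\varrho(L(t),t)=0,\quad L'(t)=-\mu\varrho_x(L(t),t), & t>0.
\end{cases}\tag{1}
$$

It describes a population of density $\varrho$ in a habitat $(0,L(t))$.

For $u=0$ and positive densities, Du and Lin [6] showed that the population either vanishes or spreads at a speed $c_0$ depending only on $\mu$. Du, Matsuzawa and Zhou [8] proved that, in the second case, $L(t)-c_0t$ converges and the profile approaches a monotone semi-wave. See [12] for a Dirichlet condition at the fixed end, [7] for zero number methods, and [17] for recent results in higher dimensions. These works concern positive, uncontrolled solutions.

On the control side, Boutaayamou, Et-tahri, Maniar and Periago [3] obtained the local exact controllability of (1) to trajectories, following the study of the Stefan problem in [2]. Dunbar, Petit, Rouchon and Martin [5] had earlier joined steady states of a Stefan problem with quadratic reaction, by prescribing the front and computing the control from it. See also [13]. These results give the control considerable freedom while the habitat remains bounded.

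In this paper we ask how much of that freedom survives as the front moves away. *Can the control tune the speed of the invasion, or impose a law such as $L(t)\sim t^{3/4}$?* We have not found this question in the literature.

### 1.1 Main results and reformulation of the problem

Throughout, $f(s)=s(1-s)$ and $F(s)=s^2/2-s^3/3$. As in [3], the density may change sign.

**Definition 1.** A *global trajectory* is a pair $(\varrho,L)$ satisfying the first and third lines of (1), where $L$ is smooth and positive on $(0,\infty)$ and $\varrho$ is smooth on $\{t>0,\ 0<x\le L(t)\}$.

Nothing is required at $x=0$ or at $t=0$, so the control and the initial state are arbitrary.

The pair $\varrho=q(L(t)-x)$, $L'\equiv c$, satisfies these equations exactly when

$$
q''-cq'+f(q)=0,\qquad q(0)=0,\quad q'(0)=c/\mu. \tag{2}
$$

**Proposition 1.** *The numbers $c>0$ for which (2) has a bounded solution on $[0,\infty)$ form a sequence $c_0>c_1>\cdots$. The solution $q_n$ associated with $c_n$ tends to $1$ and has exactly $2n$ zeros in $(0,\infty)$. Moreover, $c_n\sim\dfrac{\log n}{\pi n}$ as $n\to\infty$.*

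These profiles are pieces of the classical oscillating Fisher-KPP waves. Cutting such a wave at its first zero gives the usual semi-wave $q_0$ (see [10]). The others come from later zeros.

Our main result is the following.

**Theorem 2.** *Let $(\varrho,L)$ be a global trajectory such that*

$$
L(t)\ge t^\alpha\quad\text{for some }\alpha>1/2\text{ and all large }t. \tag{3}
$$

*Then there exist $n\ge0$, $x_\infty\in\mathbb R$ and $\sigma>0$ such that, as $t\to\infty$,*

$$
L(t)=c_nt+x_\infty+O(e^{-\sigma t}),\qquad L'(t)\to c_n,
$$

*and, for every $\eta\in(0,c_n)$,*

$$
\sup_{\eta t\le x\le L(t)}|\varrho(x,t)-q_n(L(t)-x)|\to0. \tag{4}
$$

Every $n$ occurs, and the exponent $1/2$ is optimal.

**Theorem 3.** *Let $L_0>0$. For each of the following properties, there is a control $u\in C^\infty([0,\infty))$ for which (1) has a global trajectory issued from the rest state $(\varrho,L)=(0,L_0)$ with that property.*

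*(i) Given $n\ge0$: for all large $t$, $L'(t)=c_n$ and $\varrho(x,t)=q_n(L(t)-x)$ on $[0,L(t)]$.*

*(ii) Given $\kappa>0$ and $0\le\alpha\le1/2$: for all large $t$, $L(t)=\kappa t^\alpha$.*

Combining the two theorems gives the answer for power laws.

**Corollary 4.** *Let $\kappa,\alpha>0$. A global trajectory with $L(t)\sim\kappa t^\alpha$ exists if and only if*

$$
\alpha\le\tfrac12,\qquad\text{or}\qquad \alpha=1\ \text{ and }\ \kappa\in\{c_0,c_1,\dots\}.
$$

**Remark 1.** For a nonnegative density, Theorem 2 forces $n=0$. We do not claim that the trajectories of Theorem 3 are nonnegative. By the local result [3, Theorem 1], Theorem 3 extends to initial states close to a rest state, with controls in $H^{1/4}_{\rm loc}$.

We attach the coordinates to the front by setting $V(y,t)=\varrho(L(t)-y,t)$. Then

$$
V_t=V_{yy}-\gamma V_y+f(V),\qquad V(0,t)=0,\quad V_y(0,t)=\gamma(t)/\mu,\qquad \gamma=L'. \tag{5}
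$$

**Remark 2.** Definition 1 covers solutions with $L>0$ that belong, on bounded time intervals, to the class $H^{2,1}\times H^1$ of [3]. For these, $V_y\in L^\infty_{\rm loc}(L^2)$. The Dirichlet heat semigroup maps $L^2$ to $W^{1,\infty}$ with norm $O(t^{-3/4})$. Hence Duhamel's formula for a cut-off of $V$ improves $\gamma\in L^p_{\rm loc}$ to $\gamma\in L^r_{\rm loc}$ whenever $1/p-1/r<1/4$. Three steps give $\gamma\in L^\infty_{\rm loc}$, and the $L^p$ and Schauder estimates then give smoothness.

The main difficulty in Theorem 2 is that the control can inject zeros of $\varrho$ forever, and each zero that reaches the front may reverse its motion. For a retreating front, neither the comparison principle for (1) nor the usual weighted energy inequality is available. The key step is therefore the following result.

**Theorem 5.** *If a global trajectory satisfies (3), then $L'(t)>0$ for all large $t$.*

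To prove it, we adapt Zelenyak's construction of Lyapunov functionals [16] and show that a fast front leaves long intervals without zeros behind it. On these intervals the density saturates. We then show that no zero can cross them, by counting intersections with unbounded travelling waves. Intersection counting is a classical tool in the study of fronts (see [7, 9]), and we use it in the following form.

**Theorem 6 (Angenent [1]).** *Let $z$ be a smooth solution of $z_t=z_{xx}+a_1z_x+a_0z$ on $\{\xi_1(t)\le x\le\xi_2(t),\ t_0\le t\le t_1\}$, where the coefficients and the curves $\xi_1<\xi_2$ are smooth. Suppose that $z$ has no zero on one lateral side, and that on the other it either has no zero or vanishes identically. Then the number of zeros of $z(\cdot,t)$ in $[\xi_1(t),\xi_2(t)]$ is finite and nonincreasing for $t>t_0$. It decreases strictly across every time at which there is a multiple zero, end points included.*

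**Structure of this paper.** Section 2 studies the travelling waves. Theorem 5 is proved in Section 3 and Theorem 2 in Section 4. The controls of Theorem 3 are constructed in Section 5, and Section 6 concludes. The letter $C$ denotes positive constants that may change from line to line.

## 2 Study of the travelling waves

Let $q''-cq'+f(q)=0$ with $c>0$. The energy $E=q'^2/2+F(q)$ satisfies $E'=cq'^2$. Along a monotone arc, this reads

$$
dE=c\sqrt{2(E-F(q))}\,|dq|. \tag{6}
$$

We also use the identity $\frac16-F(s)=\frac16(1-s)^2(1+2s)$.

### 2.1 Proof of Proposition 1

*Step 1: shape of the solutions.* Let $q=q^c$ be the maximal solution of (2) for $y\ge0$. Then $E\ge c^2/(2\mu^2)$. If $q$ reaches $1$, it does so with positive slope and then increases to $+\infty$. Before that, every critical point is nondegenerate. It is either a maximum in $(0,1)$, at which $E<1/6$, or a negative minimum.

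Every maximum is followed by a minimum. Indeed, a decreasing arc cannot blow up, because $E'\le2cE$ while $q\le1$. It cannot converge to $0$, because $E$ increases. It cannot tend to $-\infty$, by Sturm's comparison theorem applied to $q''-cq'+(1-q)q=0$.

By (6), each descent increases $E$ by at least a fixed amount. Hence the number $N(c)$ of maxima is finite. The last arc is increasing, and it either crosses $1$ or converges to $1$. There are $2N(c)$ positive zeros.

*Step 2: monotonicity.* Let $\tilde c>c$, and compare the successive arcs of $q^c$ and $q^{\tilde c}$ at equal values of $q$. Initially $\tilde E>E$, and by (6) the difference grows along an arc. When $q^c$ turns, $q^{\tilde c}$ goes further. If it comes back, it does so with still more energy. Thus $N(\tilde c)\le N(c)$.

Moreover, if $q^c\to1$ and $N(\tilde c)=N(c)$, then $q^{\tilde c}$ crosses $1$. So each value of $N$ corresponds to at most one bounded solution.

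*Step 3: existence.* The set $\{c:N(c)>n\}$ is open. It is nonempty because $q^c/c\to\mu^{-1}\sin y$ locally in $C^2$ as $c\to0$. It is bounded because $E(0)\ge1/6$ for $c\ge\mu/\sqrt3$. It is therefore an interval $(0,c_n)$, and $c_n\to0$ since $N$ is finite.

The function $N$ is locally constant at every $c$ for which $q^c$ crosses $1$. Hence $q^{c_n}\to1$. For $c$ near $c_n$, the orbit of $q^c$ comes close to $(1,0)$ after $N(c_n)$ maxima. If it has one more maximum, the next descent raises $E$ above $1/6$, and no further maximum occurs. For $c$ slightly below $c_n$ we thus have

$$
n+1\le N(c)\le N(c_n)+1\le n+1 .
$$

So $N(c_n)=n$, and the sequence is strictly decreasing.

*Step 4: asymptotics.* Let $c=c_n$, and let $E_0<\dots<E_n$ be the energies at the zeros where $q_n'>0$. Then $E_0=c^2/(2\mu^2)$ and $E_n=1/6-O(c)$. The difference $E_{k+1}-E_k$ equals $c\int q_n'^2$ over one turn.

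If $E_k\le\eta$ and $c\le\eta$, then $q_n/\sqrt{2E_k}$ is close to a sine over this turn. Thus $E_{k+1}/E_k=1+2\pi c(1+o(1))$, uniformly as $\eta\to0$. If $E_k>\eta$, the gain is at least $c/C_\eta$, so there are at most $C_\eta/c$ such turns. Letting $n\to\infty$ and then $\eta\to0$, we obtain $2\pi nc_n\sim2\log(1/c_n)$. This gives $c_n\sim(\log n)/(\pi n)$. ∎

### 2.2 A family of test waves

For small $c>0$, let $W$ solve

$$
W''-cW'+f(W)=0,\qquad W(0)=1-c,\quad W'(0)=0 .
$$

**Lemma 1.** *There exist $0<y_1<\lambda\le C\log(1/c)$, with $y_1\to\infty$ as $c\to0$, such that:*

- *$W\le1-c$ on $(-\infty,0]$, $W<1-c$ on $(0,y_1]$, and $W(y_1)<-1/2$;*
- *$W(\lambda)=2$, and $W'>c$ at every point of $[y_1,\lambda]$ where $W\ge0$.*

*Proof.* For $y\le0$ we have $E\le F(1-c)$. So $W$ exists on $(-\infty,0]$ and stays in $(-1/2,1-c]$.

For $y>0$, $W$ first decreases. While $W\ge0$,

$$
W'^2\ge2\big(F(1-c)-F(W)\big)\ge\big((1-W)^2-c^2\big)/C .
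$$

Hence $W$ reaches $0$ within a length $C\log(1/c)$, and by (6) it gains an energy at least $c/C$ on the way. Since $E(0)\ge1/6-c^2$, we have $E\ge1/6+c/C$ from then on.

By Sturm's comparison theorem, $W$ returns to $0$ within a length $4$. In between it has a single critical point $y_1$. There $F(W)>1/6$, that is, $W<-1/2$. After the return, $W'^2\ge(1-W)^2/3+c/C$. Thus $W'>c$, and $W$ reaches $2$ within a further length $C\log(1/c)$.

Finally, $y_1\to\infty$ because the initial datum tends to the equilibrium $(1,0)$. ∎

## 3 Study of the zeros of the density

In this section $(\varrho,L)$ is a global trajectory.

### 3.1 Estimates independent of the control

Part (b) below combines the test function method of [14] with parabolic regularization.

**Lemma 2.** *(a) We have $\varrho\le1+(e^t-1)^{-1}+6x^{-2}$. In particular, $\varrho\le6/5$ for $x\ge8$ and $t\ge3$.*

*(b) There is $M=M(\mu)\ge1$ such that $|\varrho|\le M$ for $1\le x\le L(t)$ and $t\ge1$.*

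*(c) If $t_0\ge3$ and $L>8$ on $[t_0,\infty)$, then $L(t)\le L(t_0)+1+K(t-t_0)$ for $t\ge t_0$, where $K=2\mu+1$.*

*Proof.* (a) The function $z=\varrho-1$ solves $z_t=z_{xx}-z-z^2$ and is negative at the front. The functions $(e^t-1)^{-1}$ and $6x^{-2}$ are positive supersolutions, and so is their sum. We compare $z$ with small positive translates of this sum in $x$ and $t$, and let the translations tend to $0$.

(b) Extend $\varrho$ by zero for $x>L(t)$. In $\mathcal D'((0,\infty)^2)$,

$$
\partial_t\big(\varrho+\mu^{-1}\mathbf 1_{\{x<L(t)\}}\big)-\varrho_{xx}=\varrho-\varrho^2 .
$$

Test with $\zeta^4$, where $\zeta$ is a translate of a fixed cut-off function. This gives $\iint\varrho^2\zeta^4\le C\iint|\varrho|\zeta^2+C$. Hence $\varrho$ is bounded in $L^2$, uniformly on boxes of a fixed small size centred in $[1,\infty)^2$.

Since $\varrho$ vanishes at the front, Kato's inequality shows that $z=|\varrho|$ satisfies $z_t-z_{xx}\le g:=z+z^2$, also across the front. On a box $B$, subtracting from $z$ the heat potential of $g\mathbf 1_B$ leaves a subcaloric function. The heat kernel lies in $L^m_{\rm loc}$ for $m<3$. So, for boxes $B'\Subset B$,

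$$
\|z\|_{L^r(B')}\le C\big(\|g\|_{L^p(B)}+\|z\|_{L^1(B)}\big)\qquad\text{if }0\le\tfrac1p-\tfrac1r<\tfrac23 .
$$

We apply this successively with $(p,r)=(1,\frac52)$, $(\frac54,4)$ and $(2,\infty)$.

(c) Put $\bar L(t)=L(t_0)+1+K(t-t_0)$ and $\bar\varrho=2(1-e^{x-\bar L(t)})$. This is a supersolution: $\bar\varrho_t-\bar\varrho_{xx}=(K+1)(2-\bar\varrho)\ge f(\bar\varrho)$. It exceeds $6/5$ on $[8,L(t_0)]\times\{t_0\}$ and at $x=8$. Hence $\varrho\le\bar\varrho$ for $x\ge8$ as long as $L\le\bar L$. At a first time where $L=\bar L$, we would have $K\le L'\le-\mu\bar\varrho_x=2\mu$, which is false. ∎

By interior regularity, all derivatives of $\varrho$ are bounded, in terms of $\mu$ and their order, at points $(x,t)\in[2,\infty)^2$ such that $L\ge x+1$ on $[t-1,t]$.

We now work in the part of the habitat that is never given back,

$$
\Omega=\Big\{(x,t):\ t\ge3,\ 8\le x<\inf_{s\ge t}L(s)\Big\}.
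$$

**Lemma 3.** *Let $J=[x_0-R,x_0+R]$ with $J\times\{t_0\}\subset\Omega$.*

*(a) Suppose that $\theta'=f(\theta)$ and $|\theta|\le M+1$ on $[t_0,t]$. If $\pm(\varrho-\theta)\ge0$ on $J\times\{t_0\}$, then*

$$
\pm(\varrho(x,t)-\theta(t))\ge-Ce^{C(t-t_0)}\,\frac{\cosh(x-x_0)}{\cosh R}\qquad(x\in J).
$$

*(b) If $\varrho(\cdot,t_0)\le-\eta$ on $J$, where $0<\eta\le1/2$, then $R\le C\log(1/\eta)$.*

*Here $C$ depends only on $\mu$.*

*Proof.* The difference $\varrho-\theta$ is bounded and solves a heat equation with the bounded potential $1-\varrho-\theta$. So (a) follows from the maximum principle.

For (b), take $\theta(t_0)=-\eta$. Then $\theta$ reaches $-M-1$ within a time $\log((M+1)/\eta)$. At that moment $\varrho-\theta\ge1$, and we apply (a) at $x=x_0$. ∎

### 3.2 Screening by a saturated zone

Fix a small $c>0$, and let $W,y_1,\lambda$ be as in Lemma 1.

**Definition 2.** A point $(b,t)$ is *screened* if there exist $t_0\le t$ and a smooth function $\xi$ on $[t_0,t]$ such that, with $b(s)=b-c(t-s)$:

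1. for all $s\in[t_0,t]$, we have $b(s)\le\xi(s)$, $[b(s)-\lambda,\xi(s)]\times\{s\}\subset\Omega$ and $\varrho(\xi(s),s)>1-c$;
2. $|\varrho-1|+|\varrho_x|<c$ on $[b(t_0)-\lambda,\xi(t_0)]\times\{t_0\}$.

After time $t_0$, nothing is assumed about $\varrho$ on the left side of this region.

**Lemma 4.** *There is $c_*=c_*(\mu)>0$ with the following property. If $c\le c_*$ and $(b,t)$ is screened for every $b\in[x_0-\lambda,x_0]$, then $\varrho(x_0,t)\ge1-c$. The same holds with left and right exchanged throughout.*

*Proof.* Let $(b,t)$ be screened, and put $z(x,s)=\varrho(x,s)-W(b(s)-x)$. Both terms solve the Fisher-KPP equation, so $z$ solves a linear parabolic equation. On the left side of the region, $z\le6/5-2<0$. On the right side, $z>0$.

At time $t_0$, any zero of $z$ has $W>1-c$. By Lemma 1, $z_x=\varrho_x+W'>0$ there. Hence $z(\cdot,t_0)$ has exactly one zero, and it is simple. By Theorem 6, $z(\cdot,t)$ has exactly one zero as well. Consequently,

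$$
\varrho(b,t)<1-c\quad\Longrightarrow\quad\varrho(b-y,t)<W(y)\quad\text{for }0\le y\le\lambda. \tag{7}
$$

Suppose that $\varrho(x_0,t)<1-c$. By (7), $\varrho(b,t)<1-c$ for all $b\in[x_0-y_1,x_0]$. Applying (7) at each such $b$ with $y=y_1$, we find $\varrho(\cdot,t)<-1/2$ on $[x_0-2y_1,x_0-y_1]$. Since $y_1\to\infty$ as $c\to0$, this contradicts Lemma 3(b) for small $c$.

The argument uses only the equation, the bound $\varrho\le6/5$ in $\Omega$ and Lemma 3(b). It is therefore symmetric under reflection. ∎

### 3.3 A functional that measures the set of small densities

**Proposition 7.** *Assume (3) and let $\delta>0$. For all large $T$, at most $T^{1/2+\delta}$ of the intervals $[j,j+1]\subset[4\sqrt T,L(T)]$, $j\in\mathbb N$, contain a point where $|\varrho(\cdot,T)|\le T^{-1/2}$.*

*Proof.* Put $\ell=\sqrt T$, and let $T_1$ be the last time at which $L=6\ell$. Then $T_1\to\infty$, and $T_1=o(T)$ by (3). The interior bounds hold for $2\le x\le6\ell-1$ and $t\ge T_1+1$.

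*Step 1: local dissipation.* Let $0\le\zeta\le1$ be supported in $[\ell,5\ell]$, equal to $1$ on $[2\ell,4\ell]$, with $|\zeta'|\le C/\ell$. Then

$$
\frac d{dt}\int\zeta^2\Big(\frac{\varrho_x^2}2-F(\varrho)\Big)
=-\int\zeta^2\varrho_t^2-2\int\zeta\zeta'\varrho_x\varrho_t
\le-\frac12\int\zeta^2\varrho_t^2+\frac C\ell .
$$

The integral on the left is $O(\ell)$. So $\int_{T_1+1}^T\int\zeta^2\varrho_t^2\le C\ell$, and the Cauchy-Schwarz inequality gives

$$
\int_{T_1+1}^T\int_{2\ell}^{4\ell}|\varrho_t|\,dx\,dt\le C\ell^2. \tag{8}
$$

*Step 2: the functional.* Let $\phi(x)=\phi_0(x/\ell)$, where $\phi_0$ is smooth and nondecreasing, vanishes on $(-\infty,2]$ and equals $1$ on $[3,\infty)$. Set

$$
\varepsilon(x)=\ell^{-\phi(x-\ell)},\qquad w=\varrho/\varepsilon,\qquad G=\frac{w^2}2-\frac{\varepsilon w^3}3 .
$$

Thus $\varepsilon=1$ for $x\le3\ell$, $\varepsilon=1/\ell$ for $x\ge4\ell$, and $(|\varepsilon'|+|\varepsilon''|)/\varepsilon\le C\ell^{-1}\log\ell$. Since $G=w^2(1/2-\varrho/3)$, Lemma 2 gives $w^2/10\le G\le Cw^2$ on the support of $\phi$. Moreover,

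$$
w_t=w_{xx}+w-\varepsilon w^2+h,\qquad h=(2\varepsilon'w_x+\varepsilon''w)/\varepsilon .
$$

Let $\Psi(p)=e^{-p^2/2}+p\int_0^pe^{-r^2/2}dr$. Then $\Psi'$ is bounded, $\Psi(p)$ is comparable to $1+|p|$, and

$$
\Psi''=\Psi-p\Psi'=e^{-p^2/2}.
$$

We define

$$
\Lambda=e^{-G}\,\Psi(w_x),\qquad Z(t)=\int_{2\ell}^{L(t)}\phi\,\Lambda\,dx\qquad(t\ge T_1).
$$

*Step 3: growth of $Z$.* Direct differentiation, with the identity for $\Psi$, gives

$$
\Lambda_t=\partial_x\big(e^{-G}\Psi'(w_x)w_t\big)-e^{-G-w_x^2/2}\,w_t(w_t-h)-\frac{\varepsilon'}3\,w^3e^{-G}\Psi'(w_x)w_t. \tag{9}
$$

At the front we have $G=0$, $w_t=-L'w_x$ and $w_x=-\ell L'/\mu$. The contribution of the front to $Z'$ is therefore

$$
L'\big(\Psi(w_x)-w_x\Psi'(w_x)\big)=L'\exp\Big(-\frac{\ell^2L'^2}{2\mu^2}\Big)\le\frac\mu\ell ,
$$

whatever the sign and size of $L'$.

The second term in (9) is at most $\frac14e^{-G-w_x^2/2}h^2\le C\ell^{-2}\log^2\ell\;\mathbf 1_{[3\ell,4\ell]}$. The third term, and the term containing $\phi'$ that arises on integrating by parts, are bounded by $C\ell^{-1}\log\ell\;|\varrho_t|\,\mathbf 1_{[2\ell,4\ell]}$. With (8) and $T=\ell^2$, we obtain

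$$
Z(T)\le Z(t_1)+C\ell\log^2\ell\qquad\text{for all }t_1\in[T_1+1,T]. \tag{10}
$$

*Step 4: the initial value.* On $[T_1+1,T_1+2]$ we have $L\le6\ell+C$ by Lemma 2(c). Multiply the equation by $\varrho$ and integrate over $6\ell-1<x<L(t)$ and over this time interval. We find a time $t_1\in[T_1+1,T_1+2]$ at which $\int_{6\ell-1}^{L}\varrho_x^2\le C$. At this time, $\int_{6\ell-1}^{L}\Lambda\le C\ell$.

Fix $k\ge2$. On $[2\ell,6\ell-1]$ we have $|\partial_x^kw(\cdot,t_1)|\le C_k\ell$. Divide this interval into at most $C\ell^{1+1/k}$ pieces $I$ of length at most $\ell^{-1/k}$. On each piece, a Taylor polynomial $P$ of degree less than $k$ satisfies $|w-P|\le C_k$ and $|w_x-P'|\le C_k\ell^{1/k}$. Since $P$ has at most $k$ intervals of monotonicity,

$$
\int_I\Lambda\,dx\le C_k+C_k\int_Ie^{-P^2/20}|P'|\,dx\le C_k .
$$

Hence $Z(t_1)\le C_k\ell^{1+1/k}$. By (10), $Z(T)\le C_k\ell^{1+1/k}$.

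*Step 5: conclusion.* Suppose that a unit interval $I\subset[4\ell,L(T)]$ contains a point where $|w(\cdot,T)|\le1$. Either $|w|\le2$ on all of $I$, or $|w|$ passes through all of $[1,2]$ on $I$. Since $\Lambda\ge(1+|w_x|)/C$ where $|w|\le2$, in both cases $\int_I\Lambda\ge1/C$. It remains to choose $k>1/(2\delta)$. ∎

### 3.4 Proof of Theorem 5

*Step 1: a saturated zone appears.* Let $\delta=(\alpha-1/2)/3$, let $T$ be large, and put $R=T^\delta$. By Proposition 7, there is an interval

$$
J=[x_T-R,x_T+R]\subset\big[\tfrac12T^\alpha,\tfrac23T^\alpha\big]
$$

on which $|\varrho(\cdot,T)|>T^{-1/2}$. By (3), $J\times\{T\}\subset\Omega$. Lemma 3(b) excludes the negative sign, so $\varrho(\cdot,T)>T^{-1/2}$ on $J$.

Put $T'=T+3\log T$. The solution of $\theta'=f(\theta)$ with $\theta(T)=T^{-1/2}$ satisfies $1-\theta=O(T^{-5/2})$ on $[T'-1,T']$. Lemmas 3(a) and 2(a), with $2\alpha>1$, give $\varrho-1=o(1/T)$ for these times and $|x-x_T|\le R/2$. Interior estimates for the linear equation $z_t=z_{xx}-\varrho z$ satisfied by $z=\varrho-1$ then give

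$$
|\varrho-1|+|\varrho_x|<1/T\qquad\text{for }t=T',\ |x-x_T|\le R/3. \tag{11}
$$

*Step 2: the zone persists.* Take $c=1/T$. We claim that

$$
\varrho(x_T,t)>1-c\qquad\text{for }T'\le t\le5T. \tag{12}
$$

Otherwise, let $t_2$ be the first time of equality. For large $T$ we have $2\lambda+6\le R/3$. By (11), every $(b,t)$ with $x_T-1-\lambda\le b\le x_T$ and $T'\le t<t_2$ is screened, with $t_0=T'$ and $\xi\equiv x_T$.

Lemma 4 and its mirror image give $\varrho\ge1-c$ on $[x_T-1,x_T+1]\times[T',t_2]$. At $(x_T,t_2)$ we then have $\varrho_t\le0$, $\varrho_{xx}\ge0$ and $f(\varrho)>0$. This contradicts the equation and proves (12).

*Step 3: counting zeros.* For large $j$, let $N_j(t)$ be the number of zeros of $\varrho(\cdot,t)$ in $[x_{2^j},L(t)]$. By (12), Theorem 6 applies to $N_j$ on a neighbourhood of $[2^{j+1},2^{j+2}]$. Since $2^\alpha/2>2/3$, we have $x_{2^{j+1}}>x_{2^j}$, and so $N_{j+1}\le N_j$ near $t=2^{j+2}$.

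The function equal to $N_j$ on each $[2^{j+1},2^{j+2})$ is thus finite and nonincreasing. It drops across every time at which $L'=0$, since the front is then a multiple zero. Hence $L'\ne0$ for large $t$. As $L\to\infty$, we conclude that $L'>0$ for large $t$. ∎

## 4 Study of the advancing front

We now prove Theorem 2. Following Muratov [15] and Gallay and Risler [11], we use weighted energies in all moving frames at once. The Stefan law adds a boundary term, which is dissipative thanks to Theorem 5.

### 4.1 The energy identity

Choose $t_0\ge3$ such that $L'>0$ and $L>10$ on $[t_0,\infty)$. For large $\beta$, the function $2(1-e^{-\beta(L(t)-x)})$ is a supersolution on $8<x<L(t)$. It dominates $\varrho$ at $t=t_0$ and on both lateral sides. Hence $0<L'\le2\mu\beta$.

We apply Lemma 2(b) and the $L^p$ and Schauder estimates to (5). After increasing $t_0$, the functions $V,V_y,V_{yy}$ and $L'$ are bounded and uniformly Hölder continuous for $0\le y\le L(t)-8$ and $t\ge t_0$. In this section, constants may depend on the trajectory.

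For $0<c\le K+1$, set $g_c=V_{yy}-cV_y+f(V)$, which is $\varrho_t+c\varrho_x$ in the original variables. Define

$$
H_c(t)=\int_0^{L-8}e^{-cy}\Big(\frac{V_y^2}2-F(V)+\frac{c^2}{2\mu^2}\Big)dy,\qquad \mathcal E_c=e^{c(L-ct)}H_c,
$$

$$
D_c(t)=\int_0^{L-8}e^{-cy}g_c^2\,dy+\frac{(L'-c)^2(L'+c)}{2\mu^2}.
$$

For each $c$, the function $H_c$ is bounded. With $m=e^{c(x-ct)}$ and $a=\varrho_x^2/2-F(\varrho)+c^2/(2\mu^2)$, we have

$$
\partial_t(ma)=\partial_x\big(m(\varrho_xg_c-ca)\big)-mg_c^2 .
$$

At the front $g_c=-(L'-c)\varrho_x$, so

$$
(L'-c)a+\varrho_xg_c=-\frac{(L'-c)^2(L'+c)}{2\mu^2}.
$$

Integrating over $8<x<L(t)$, we obtain, uniformly in $c$,

$$
\mathcal E_c'=-e^{c(L-ct)}D_c+O(e^{-c^2t}). \tag{13}
$$

### 4.2 Proof of Theorem 2

*Step 1: the mean speed exists and is positive.* Let $\bar c=\liminf L(t)/t$. By Lemma 2(c), $\bar c\le K$. If $\bar c<c\le K+1$, then $\mathcal E_c\to0$ along a sequence of times. So (13) gives

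$$
0\le\int_t^\infty e^{c(L(s)-cs)}D_c(s)\,ds\le\mathcal E_c(t)+Cc^{-2}e^{-c^2t}\qquad(t\ge t_0). \tag{14}
$$

The function $\Phi=e^{c(L-ct)/2}$ satisfies $\Phi'^2\le\frac12c\mu^2e^{c(L-ct)}D_c$. Taking $t=t_0$ in (14), we get $\int_{t_0}^\infty\Phi'^2\le C/c$, and hence $\Phi(t)^2\le Ct/c$. That is,

$$
L(t)\le ct+c^{-1}\log(Ct/c),
$$

with $C$ independent of $c$. It follows that $L(t)/t\to\bar c$. If $\bar c=0$, the choice $c=t^{-1/2}$ gives $L(t)=O(\sqrt t\log t)$, contrary to (3). Hence $\bar c>0$.

*Step 2: the speed is one of the $c_n$.* If $c>\bar c$, then (14) gives $H_c\ge-Cc^{-2}e^{-cL}$, so $\liminf H_c\ge0$. If $c<\bar c$, then $\mathcal E_c$ is bounded above by (13) and $L-ct\to\infty$, so $\limsup H_c\le0$. The map $c\mapsto H_c(t)$ is Lipschitz near $\bar c$, uniformly in $t$. Therefore $H:=H_{\bar c}\to0$.

With $D=D_{\bar c}$, identity (13) becomes

$$
H'=-\bar c(L'-\bar c)H-D+O(e^{-\bar cL}). \tag{15}
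$$

Thus $\int_t^{t+1}D\to0$. By uniform continuity, $L'\to\bar c$ and $g_{\bar c}\to0$ locally uniformly in $y$.

Every limit of $V(\cdot,t)$ in $C^2_{\rm loc}([0,\infty))$ is then a bounded solution of (2) with $c=\bar c$. By Proposition 1, $\bar c=c_n$ for some $n$, and $V(\cdot,t)\to q_n$ in $C^2_{\rm loc}([0,\infty))$.

*Step 3: convergence in the wake.* Fix $0<c<\min(c_*,c_n/2)$, with its length $\lambda$ from Lemma 1. Choose $R>0$ such that $|q_n-1|+|q_n'|<c/2$ on $[R,\infty)$, and put $\xi=L-R$. By Step 2, there is $t_1$ such that, for $s\ge t_1$,

$$
\xi'(s)>c,\qquad\xi(s)\ge8+\lambda,\qquad|\varrho-1|+|\varrho_x|<c\ \text{ on }[\xi(s)-\lambda,\xi(s)]\times\{s\}.
$$

Let $\xi(t_1)+c(t-t_1)\le b\le\xi(t)$. The line $s\mapsto b-c(t-s)$ meets the curve $\xi$ at some time in $[t_1,t]$ and stays to its left afterwards. So $(b,t)$ is screened.

Lemma 4 gives $\varrho\ge1-c$ on $[2ct,L(t)-R]$ for large $t$. Lemma 2(a) gives the matching upper bound, and Step 2 covers $[L(t)-R,L(t)]$. Since $c$ is arbitrarily small, (4) follows.

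*Step 4: convergence of the position.* From now on $c=c_n$, $q=q_n$ and $Y=L(t)/2$. The function $z=V(\cdot,t)-q$ solves

$$
z''-cz'+(1-V-q)z=g_c,\qquad z(0)=0,\quad z'(0)=(L'-c)/\mu .
$$

By (4), there is a fixed $R$ such that $1-V-q\le-1/2$ on $[R,Y]$ for large $t$. On $[0,R]$, Gronwall's inequality gives $z^2+z'^2\le CD$. On $[R,Y]$, we multiply the equation by $e^{-cy}z$ and integrate by parts. Together, these give

$$
\int_0^Ye^{-cy}(z^2+z'^2)\,dy\le CD+Ce^{-cY}.
$$

Now expand $H$ around $q$. The integral over $y>Y$ is $O(e^{-cY})$. The term of order zero is also $O(e^{-cY})$, because by dominated convergence

$$
\int_0^\infty e^{-cy}\Big(\frac{q'^2}2-F(q)+\frac{c^2}{2\mu^2}\Big)dy=\lim_{t\to\infty}H(t)=0 .
$$

By (2), the linear term is $\int_0^Ye^{-cy}(q'z'-f(q)z)\,dy=e^{-cY}q'(Y)z(Y)$. Consequently,

$$
|H|\le CD+Ce^{-cL/2}.
$$

Since $L'\to c$, (15) yields, for some small $\sigma>0$ and all large $t$,

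$$
H'+2\sigma|H|+\tfrac12D\le Ce^{-3\sigma t}.
$$

This first gives $H\le Ce^{-2\sigma t}$. Integrating over $(t,\infty)$ and using $H\to0$, we then get $\int_t^\infty D\le Ce^{-2\sigma t}$. Hence $\int_t^{t+1}|L'-c_n|\le Ce^{-\sigma t}$, and $L(t)-c_nt$ converges at the stated rate. ∎

## 5 Construction of the controls

As in [5], we prescribe $\gamma=L'$ in a Gevrey class, solve (5) as a Cauchy problem in $y$, and read off the control

$$
u(t)=-V_y(L(t),t).
$$

To reach the critical law $\kappa\sqrt t$ for every $\kappa$, we need the solution on lengths of order $1/|\gamma|$, with an arbitrarily large constant. We obtain it by a quadratic normal form.

### 5.1 The sideways problem

We first note a locality property.

**(U)** *Two smooth solutions of (5) on $[0,Y]\times I$, with the same $\gamma$ on the open interval $I$, coincide.*

Indeed, suppose that their difference is nonzero at $(y_0,t_0)$. Theorem 6 applies on $[0,y_0]$ for $t$ near $t_0$. But $y=0$ is a multiple zero at all these times, which is impossible.

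For $g(t)=\int e^{i\omega t}\hat g(\omega)\,d\omega$ and $s\ge0$, put

$$
\|g\|_s=\int_{\mathbb R}e^{s\sqrt{|\omega|}}\,|\hat g(\omega)|\,d\omega .
$$

These norms satisfy

$$
\|gh\|_s\le\|g\|_s\|h\|_s,\qquad\|g(\cdot/\tau)\|_s=\|g\|_{s/\sqrt\tau},\qquad\|g'\|_s\le CY^{-2}\|g\|_{s+Y}. \tag{16}
$$

They are finite for compactly supported functions of Gevrey order $3/2$, whose Fourier transforms are $O(e^{-|\omega|^{2/3}/C})$.

**Lemma 5.** *For every $B>0$ there is $Y_0\ge1$ such that (5), with a given real function $\gamma$, has a smooth real solution on $[0,Y]\times\mathbb R$ in each of the following cases:*

*(a) $Y\le1/Y_0$ and $\|\gamma\|_{3Y}\le B$;*

*(b) $Y\ge Y_0$ and $\|\gamma\|_{3Y}\le B/Y$.*

*Proof.* With $\mathcal P=\partial_y^2+1-\partial_t$, the equation reads $\mathcal PV=\gamma V_y+V^2$. The solution of $\mathcal Pv=h$ with Cauchy data $(v_0,v_1)$ at $y=0$ is given by

$$
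\hat v(y)=\cos(ky)\hat v_0+\frac{\sin(ky)}k\hat v_1+\int_0^y\frac{\sin(k(y-y'))}k\hat h(y')\,dy',\qquad k^2=1-i\omega .
$$

This formula preserves real functions. We have $1\le|k|\le e^{\sqrt{|\omega|}}$ and $|\operatorname{Im}k|\le\sqrt{|\omega|}$. Hence, for $0\le y\le s$,

$$
\|v(y)\|_{s-y}+\|v_y(y)\|_{s-y}\le2\Big(\|v_0\|_{s+1}+\|v_1\|_s+\int_0^y\|h(y')\|_{s-y'}\,dy'\Big). \tag{17}
$$

By (16) and (17), the Picard iterates for each problem below are dominated by the solution $m$ of a scalar differential equation. If $m$ exists on $[0,Y]$, the differences of successive iterates are $O((Cy)^j/j!)$, so the iteration converges there. We always take $s\ge2Y$. The limit is then smooth in $t$, and smooth in $y$ by the equation.

(a) Take $s=3Y$. The majorant equation is $m'=2(Bm+m^2)$, $m(0)=2B/\mu$. It is solvable on $[0,Y]$ for small $Y$.

(b) Let $w$ solve the linear problem $\mathcal Pw=\gamma w_y$ with data $(0,\gamma/\mu)$. By (17) and Gronwall's inequality,

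$$
\|w\|_{3Y-y}+\|w_y\|_{3Y-y}\le C/Y\qquad(0\le y\le Y).
$$

Write $O(Y^{-j})$ for bounds in $\|\cdot\|_{2Y-y}$ that are uniform on $[0,Y]$. By (16), $w_t$ and $w_{ty}$ are $O(Y^{-3})$. Hence $r:=w_{yy}+w=w_t+\gamma w_y$ and $r_y$ are $O(Y^{-2})$.

Set $S=(w^2+2w_y^2)/3$. Then

$$
S_{yy}+S=w^2-\tfrac23wr+\tfrac43(w_yr)_y=w^2+O(Y^{-3}).
$$

Thus $U=w+S$ satisfies $\mathcal PU=\gamma U_y+U^2+O(Y^{-3})$. We seek $V=U+z$, where

$$
\mathcal Pz=\gamma z_y+2Uz+z^2+O(Y^{-3}),\qquad z|_{y=0}=-\frac{2\gamma^2}{3\mu^2},\quad z_y|_{y=0}=-\frac{4\gamma^3}{3\mu^2}.
$$

With $s=2Y$, the majorant equation is $m'=C(m/Y+m^2+Y^{-3})$, $m(0)=CY^{-2}$. For large $Y$, its solution stays of order $Y^{-2}$ on $[0,Y]$. ∎

### 5.2 Proof of Theorem 3

Fix functions $\chi,\psi$ of Gevrey order $3/2$ with values in $[0,1]$. We require $\chi=0$ on $(-\infty,1]$ and $\chi=1$ on $[2,\infty)$, while $\psi$ is supported in $[1/4,4]$ and equals $1$ on $[1/2,3]$.

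*Part (ii).* For a large $\tau_0\ge1$, define

$$
L(t)=L_0+\chi(t/\tau_0)(\kappa t^\alpha-L_0).
$$

For $j\ge0$, put $\tau_j=2^j\tau_0$, $\gamma_j(t)=\psi(t/\tau_j)L'(t)$ and $Y^{(j)}=(L_0+2\kappa)\sqrt{\tau_j}$. Then $0<L\le Y^{(j)}$ on $[0,3\tau_j]$, and

$$
\sqrt{\tau_j}\,\gamma_j(\tau_js)=\psi(s)\frac d{ds}\Big[\chi(2^js)\big(\kappa\tau_j^{\alpha-1/2}s^\alpha-L_0\tau_j^{-1/2}\big)\Big].
$$

For $j\ge3$ we have $\chi(2^js)=1$ on the support of $\psi$. Since $\alpha\le1/2$, the right-hand side is a combination, with bounded coefficients, of finitely many fixed compactly supported Gevrey functions. By (16), $\|\gamma_j\|_{3Y^{(j)}}\le B/Y^{(j)}$, with $B$ independent of $j$ and $\tau_0$.

For large $\tau_0$, Lemma 5(b) therefore solves (5) for $0\le y\le L(t)$ on each time interval $(\tau_j/2,3\tau_j)$. By (U), these solutions agree on the overlaps, and the first one vanishes for $t\le\tau_0$. They form a global trajectory, smooth up to $x=0$, which is at rest until time $\tau_0$. This proves (ii).

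*Part (i).* With $\alpha=0$, part (ii) and (U) steer $(0,L_0)$ to any other rest state in finite time. This is a quasi-static deformation, as in [4, 5]. We may thus start from $(0,Y/2)$, with $Y$ as small as we wish.

Take $\gamma(t)=c_n(\chi\psi)(t/Y^2)$. Then $\|\gamma\|_{3Y}=c_n\|\chi\psi\|_3$ does not depend on $Y$, so Lemma 5(a) applies for small $Y$. Moreover, for small $Y$,

$$
L(t):=\frac Y2+\int_0^t\gamma\le\frac Y2+3c_nY^2\le Y\qquad(0\le t\le3Y^2).
$$

By (U), $V=0$ for $t<Y^2$, and $V=q_n$ for $2Y^2<t<3Y^2$. We continue the trajectory for all later times by $L'=c_n$ and $\varrho=q_n(L(t)-x)$. ∎

## 6 Conclusion

Starting from rest, an unconstrained boundary control can make the Fisher-Stefan front follow any power law up to and including $\kappa\sqrt t$. A front that eventually stays ahead of a higher power becomes separated from the control by saturated zones. It then converges to one of the semi-waves $q_n$, and each of them can be reached exactly. In particular, no control produces an asymptotic speed strictly between $c_1$ and $c_0$.

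Two regimes are not covered here: growth laws between $\sqrt t$ and all higher powers, such as $\sqrt{t\log t}$, and fronts that satisfy (3) only along a sequence of times.
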